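# How often must sources be independent? Exact separation of instantaneous mixtures with a hidden dependent regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Castella, Rafi, Comon and Pieczynski extended independent component analysis (ICA) by letting a hidden process make the sources independent at some instants and dependent at the others. Their method uses a model of the dependent regime. We ask how frequent the independent instants must be when the dependence is arbitrary and the switch leaves the law of each individual source unchanged. We prove that the classical identifiability theorem survives, with its exact conclusion, a positive fraction of dependent instants. No moment, density or genericity assumption is needed. The only new ambiguity is that a bounded source may leak into a source with exponential or heavier tails. We then compute the critical fraction of independent instants. It is 0 for light-tailed sources and 1/2 for Cauchy and other symmetric non-Gaussian stable sources. For sub-Gaussian densities it is given by a formula which takes every value in $[0,1]$. Above the critical fraction, separation can be performed consistently without modeling either regime.

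**Keywords:** Blind source separation, Dependent sources, Identifiability, Darmois–Skitovich theorem, Latent process

## 1 Introduction

Blind source separation (BSS) of instantaneous mixtures rests on a uniqueness theorem. If the sources are independent and at most one is Gaussian, every invertible matrix that restores independence also restores the sources [1,2]. In the extended model of Castella et al. [3], independence holds only at instants selected by a hidden process. These authors posit a distribution for the other instants and use it, in an accept-reject step, to extract a subsample suitable for ICA.

This raises a question which, to our knowledge, has not been studied: *what fraction of the instants must be independent if nothing is known about the dependence at the others?* We consider the case where only the coupling of the sources switches, so that no single source carries any information about the hidden process. One would expect a small fraction of arbitrary dependence to cause a small but unavoidable error on the mixing matrix. We show that, with one kind of exception, it causes none.

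Earlier extensions of the uniqueness theorem are of three types.

- Mesters and Zwiernik [4] and Ribot, Seigal and Zwiernik [5] require certain cross-moments or cross-cumulants to vanish exactly, together with a genericity condition. Our sources satisfy no such equation. They may be correlated and need not have moments.
- Stability theorems for the Bernstein and Darmois–Skitovich characterizations (see [6] and references therein) allow a small unstructured dependence, but their conclusions are approximate.
- Bounded component analysis [7,8] obtains exact separation from the shape of a compact support. It accounts for our results when all sources are bounded, but does not apply otherwise.

The measure of independence that we use is not new. For two variables it is the mixing coefficient $\psi'$ [9], and it is a fixed-marginal version of the latent independent weight of Pearson and Lladser [10].

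Section 2 specifies the model and defines the critical fraction $\eta_c$. Section 3 contains the main result, which gives $\eta_c<1$. Section 4 computes $\eta_c$ for several classes of sources, and Section 5 provides a consistent separation method. Table 1 summarizes the case of identically distributed sources.

**Table 1 Critical fraction for any number $N\ge2$ of sources with a common law**

| Common law | $\eta_c$ |
|---|---|
| Gaussian | $1$ |
| Any non-Gaussian law | $<1$ |
| Symmetric stable of index $<2$, or Student with at most 2 degrees of freedom | $1/2$ |
| Density $\propto(1-\theta e^{-\lambda x^2})e^{-x^2/2}$, with $0<\theta<1$, $\lambda>0$ | $1-\theta/\sqrt{1+2\lambda}$ |
| Tails lighter than every Gaussian, possibly convolved with a Gaussian | $0$ |

## 2 Mixture model

### 2.1 Linear mixture and latent variable

We observe $\mathbf x=\mathbf{As}$, where $\mathbf A\in\mathbb R^{N\times N}$ is invertible and $N\ge2$. The time index is omitted until Section 5. As in [3], a hidden variable $r\in\{0,1\}$ selects the regime. We assume:

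**A1.** Conditionally on $r=0$, the sources $s_1,\dots,s_N$ are mutually independent.

**A2.** Each source $s_i$, taken alone, is independent of $r$. Its law $\mu_i$ is not a point mass.

The joint law given $r=1$ is otherwise arbitrary and may be singular. For instance, let $a$ be symmetric and let $\epsilon$ be an independent random sign. The pair $(a,\epsilon a)$ of [3] may then alternate with two independent copies of $a$.

*Remark 1.* Assumption A2 is not made in [3], but some link between the regimes is necessary. Let $p_0$ be any product density and $p_\theta$ its image under a rotation of small angle $\theta$. The density proportional to $\max(p_0,p_\theta)$ contains each of them with a weight tending to 1 as $\theta\to0$. Under A1 alone, no fraction below 1 therefore ensures identifiability.

### 2.2 Independent fraction and critical fraction

For a random vector $\mathbf z$, let $\tilde{\mathbf z}$ have the same marginals and independent components. The *independent fraction* $\eta(\mathbf z)$ is the largest $\eta$ such that $\mathbb P_{\mathbf z}\ge\eta\,\mathbb P_{\tilde{\mathbf z}}$. Thus, for every measurable $f\ge0$,

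$$\mathbb E f(\mathbf z)\ge\eta(\mathbf z)\,\mathbb E f(\tilde{\mathbf z}).\tag{1}$$

A variable $r$ satisfying A1 and A2 with $\mathbb P(r=0)=\eta$ can be constructed if and only if $\eta\le\eta(\mathbf s)$. In terms of [3, Lemma 4], $\eta(\mathbf z)$ is the best acceptance rate of an accept-reject rule which makes the components independent without changing their laws.

A matrix is *trivial* if it is the product of a permutation and an invertible diagonal matrix. The independent fraction is unchanged by trivial matrices, by translations, and by appending independent components. We define the *critical fraction* of $\mu_1,\dots,\mu_N$ as

$$\eta_c=\sup\ \min\{\eta(\mathbf s),\eta(\mathbf{Gs})\},$$

where $\mathbf s$ ranges over the vectors with these marginals and $\mathbf G$ over the nontrivial invertible matrices. The marginals of $\mathbf{Gs}$ are free, since the observer does not know the $\mu_i$.

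If $\eta(\mathbf s)>\eta_c$, then $\mathbf G\mapsto\eta(\mathbf{Gs})$ is a contrast function: its invertible maximizers are exactly the trivial matrices. For any fraction below $\eta_c$, some observed law has two essentially different explanations.

### 2.3 Notations

We write $\mathbf y=\mathbf{Gs}$ and $\mathbf H=\mathbf G^{-1}$. For a measure $m$, the integral of $\varphi$ is $m(\varphi)$ and the image under translation by $w$ is $\tau_wm$. A law is *bounded* if it has compact support. It is *wide* if $\mathbb Ee^{ts}=\infty$ for all sufficiently large $|t|$, as for the Laplace law. We use the following classical result [11, Chap. 3].

**Property 1 (Darmois–Skitovich).** *Let $z_1,\dots,z_N$ be independent and non-constant. If $\sum a_iz_i$ and $\sum b_iz_i$ are independent, then every $z_i$ with $a_ib_i\ne0$ is Gaussian.*

## 3 Sources which are independent most of the time

### 3.1 Exact identifiability

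**Theorem 1.** *Suppose that at most one of $\mu_1,\dots,\mu_N$ is Gaussian. There exists $\eta_0<1$, depending only on these laws, with the following property. If $\mathbf s$ has these marginals, $\mathbf G$ is invertible, and $\eta(\mathbf s),\eta(\mathbf{Gs})>\eta_0$, then*

$$\mathbf G=\mathbf D(\mathbf I+\mathbf E),$$

*where $\mathbf D$ is trivial and $E_{ki}=0$ unless $\mu_i$ is bounded and $\mu_k$ is wide. In particular, $\eta_c<1$ unless a bounded source and a wide source are both present.*

Both exceptions really occur.

**Proposition 1.** *We have $\eta_c=1$ if two sources are Gaussian. The same holds if $\mu_2$ is bounded and $\mu_1$ has a positive density $p$ such that $\log p$ is uniformly continuous.*

*Proof.* Take independent sources. In the first case, rotate the two standardized Gaussian sources. In the second, replace $s_1$ by $y_1=s_1+as_2$. Given $\varepsilon>0$, for small $a\neq0$ the conditional density $p(\cdot-as_2)$ of $y_1$ lies between $e^{-\varepsilon}p$ and $e^{\varepsilon}p$. So does its marginal density, and hence $\eta(\mathbf y)\ge e^{-2\varepsilon}$. □

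*Remark 2.* For identically distributed sources, it follows that $\eta_c<1$ if and only if the common law is non-Gaussian. Log-concave sources are also completely classified, because a wide log-concave law has a Lipschitz log-density. For them, $\eta_c=1$ exactly when there are two Gaussian sources, or a bounded source and a wide one.

The rest of this section proves Theorem 1. The idea is that a leak of small size $b$ from a source becomes a shift of order one when that source takes values of order $1/b$. Such values are very rare, but by A2 the dependent regime is no more frequent there than elsewhere.

### 3.2 Reduction to a nearly separating matrix

Consider a sequence $(\mathbf s^n,\mathbf G_n)$, with marginals $\mu_i$ and invertible $\mathbf G_n$, such that

$$\eta_n=\min\{\eta(\mathbf s^n),\eta(\mathbf G_n\mathbf s^n)\}\to1 .$$

It suffices to show that the conclusion of Theorem 1 holds along a subsequence.

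**Lemma 1.** *After passing to a subsequence and multiplying on the left by trivial matrices, $\mathbf G_n=\mathbf I+\mathbf E_n$, where $\mathbf E_n\to\mathbf 0$ has zero diagonal. The marginals of $\mathbf G_n\mathbf s^n$ then converge weakly to the $\mu_i$.*

*Proof.* Normalize the rows to unit length and extract a limit $\mathbf G$. The total variation distance between $\mathbb P_{\mathbf z}$ and $\mathbb P_{\tilde{\mathbf z}}$ is at most $1-\eta(\mathbf z)$. Hence $\mathbf G_n\mathbf s^n$ converges in law to $\mathbf G\tilde{\mathbf s}$, and this limit has independent components. They are non-constant, so $\mathbf G$ is invertible.

By Property 1, the column of each non-Gaussian source has a single nonzero entry. If $\tilde s_g$ is Gaussian, the row not used by these columns gives an output proportional to $\tilde s_g$. Any other output has the form $a\tilde s_i+b\tilde s_g$ and is independent of $\tilde s_g$, which forces $b=0$. Thus $\mathbf G$ is trivial. It remains to multiply $\mathbf G_n$ on the left by $\mathbf G^{-1}$ and to divide each row by its diagonal entry. □

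We may also assume that the zero pattern of $\mathbf E_n$ is fixed, and that the directions of its nonzero rows and columns converge.

### 3.3 One source against the others

Fix $i$, and omit $n$ from the random variables. Let $X=s_i$ and $U=y_i$, and let $\mathbf Y$ and $\mathbf V$ collect the other sources and outputs. Then

$$U=X+\mathbf a_n\cdot\mathbf Y,\qquad \mathbf V=\mathbf C_n\mathbf Y+\mathbf b_nX,\tag{2}$$

where $\mathbf a_n,\mathbf b_n\to\mathbf 0$ are the off-diagonal parts of row $i$ and column $i$ of $\mathbf E_n$, and $\mathbf C_n\to\mathbf I$.

Let $\nu=\bigotimes_{k\ne i}\mu_k$. Let $\mu_n'$ be the law of $U$ and $\nu_n$ the product of the marginals of $\mathbf V$. Then $\nu_n\to\nu$ weakly, and

$$\mathbb P_{X,\mathbf Y}\ge\eta_n\,\mu_i\otimes\nu,\qquad \mathbb P_{U,\mathbf V}\ge\eta_n\,\mu'_n\otimes\nu_n.\tag{3}$$

**Lemma 2.** *If $\mathbf a_n=\mathbf 0$ and $\mathbf b_n\ne\mathbf 0$, then $\mu_i$ is bounded.*

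*Proof.* Here $U=X$. Fix $n$ with $\eta_n>1/2$. Choose $R$ so that $\eta_n\nu$ and $\eta_n\nu_n$ both give mass greater than $1/2$ to the centered ball of radius $R$. Suppose that $\mathbb P(|X|>t)>0$. By (3), given $|X|>t$, each of the events $|\mathbf Y|\le R$ and $|\mathbf V|\le R$ has probability greater than $1/2$. They therefore intersect, and (2) gives $|\mathbf b_n|t\le(1+\|\mathbf C_n\|)R$. □

For the next two lemmas, suppose that $\mathbf a_n\neq\mathbf 0$ and $\mathbf b_n\ne\mathbf 0$. Write

$$\mathbf a_n=h_n\boldsymbol\alpha_n,\qquad h_n\to0^+,\qquad\boldsymbol\alpha_n\to\boldsymbol\alpha\ne\mathbf 0,\qquad \mathbf b_n/|\mathbf b_n|\to\boldsymbol\beta .$$

The form $\boldsymbol\alpha\cdot\mathbf v$ is not constant on the support of $\nu$. After a fixed translation of the sources and a fixed rescaling of $h_n$, we may assume that this support contains points $\mathbf v^\pm$ with $\boldsymbol\alpha\cdot\mathbf v^\pm=\pm1$. Put

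$$f_n(x)=(\mu_i+\mu_n')([x-h_n,x+h_n]).$$

The following Harnack-type inequality replaces any regularity assumption on the sources.

**Lemma 3.** *There are $\zeta_0,K>0$ such that, for large $n$,*

$$0<f_n(x')\le Kf_n(x)\quad\text{whenever}\quad |x|,|x'|\le2\zeta_0/|\mathbf b_n|\ \text{ and }\ |x-x'|\le h_n/2.$$

*Proof.* By (2),

$$\frac{U-X}{h_n}=\boldsymbol\alpha_n\cdot\mathbf Y=\boldsymbol\alpha_n\cdot(\mathbf C_n-\mathbf b_n\mathbf a_n^{\mathsf T})^{-1}(\mathbf V-\mathbf b_nU).$$

Choose small open balls $O^\pm$ around $\mathbf v^\pm$ and a small $\zeta_0$. For large $n$, this quantity is then within $1/2$ of $\pm1$ if $\mathbf Y\in O^\pm$. The same is true if $\mathbf V\in O^\pm$ and $|\mathbf b_n||U|\le3\zeta_0$. By weak convergence, $\eta_n\nu(O^\pm)$ and $\eta_n\nu_n(O^\pm)$ eventually exceed some $\kappa>0$.

Let $I=[x+h_n,x+3h_n/2]$. If $X\in I$ and $\mathbf Y\in O^-$, then $|U-x|\le h_n$. If $U\in I$ and $\mathbf V\in O^+$, then $|X-x|\le h_n$. Applying (3) to these two events gives

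$$\kappa\,(\mu_i+\mu'_n)(I)\le f_n(x).$$

The interval $[x-3h_n/2,x-h_n]$ is treated symmetrically. This proves the upper bound with $K=1+1/\kappa$. For large $n$, the window $|x|\le2\zeta_0/|\mathbf b_n|$ has positive $\mu_i$-mass. Hence $f_n$ is positive at one of its points and, by chaining the upper bound, at all of them. □

**Lemma 4.** *For every $k\neq i$ with $\beta_k\ne0$, the law $\mu_k$ is Gaussian and $\alpha_k\ne0$.*

*Proof. Step 1: magnification.* Fix $|\zeta|\le\zeta_0$ and set

$$x_n=\zeta/|\mathbf b_n|,\qquad X'=(X-x_n)/h_n,\qquad U'=(U-x_n)/h_n.$$

By (2), $(U',\mathbf V)=\Phi_n(X',\mathbf Y)$, where

$$\Phi_n(\xi,\mathbf v)=\bigl(\xi+\boldsymbol\alpha_n\cdot\mathbf v,\ \mathbf C_n\mathbf v+\zeta\mathbf b_n/|\mathbf b_n|+h_n\xi\mathbf b_n\bigr).$$

These affine maps converge to the invertible map $\Phi(\xi,\mathbf v)=(\xi+\boldsymbol\alpha\cdot\mathbf v,\ \mathbf v+\zeta\boldsymbol\beta)$.

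Let $m_n$, $m_n'$ and $Q_n$ be the laws of $X'$, $U'$ and $(X',\mathbf Y)$, each divided by $f_n(x_n)$. By Lemma 3, $m_n$ and $m_n'$ are bounded on every compact set. Along a subsequence they converge vaguely, that is against continuous compactly supported functions, to locally finite measures $m$ and $m'$. These satisfy $(m+m')([-1,1])\ge1$.

By (3), $Q_n-\eta_nm_n\otimes\nu$ is a positive measure. Its first marginal is $(1-\eta_n)m_n$, which tends to zero on compact sets. Hence $Q_n\to m\otimes\nu$ vaguely. In the same way, the image of $Q_n$ under $\Phi_n$ tends to $m'\otimes\nu$. For a test function $\psi$, the functions $\psi\circ\Phi_n$ converge uniformly to $\psi\circ\Phi$, with supports in a fixed compact set. Therefore $\Phi$ maps $m\otimes\nu$ exactly to $m'\otimes\nu$.

In particular, neither $m$ nor $m'$ vanishes, and for every $\varphi\in C_c(\mathbb R)$,

$$(\tau_{\boldsymbol\alpha\cdot\mathbf v}m)(\varphi)\ \nu(d\mathbf v)=m'(\varphi)\ (\tau_{-\zeta\boldsymbol\beta}\nu)(d\mathbf v).\tag{4}$$

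*Step 2: the translation is an exponential tilt.* Choose $\varphi_0\ge0$ with $m'(\varphi_0)=1$, and put $\rho(w)=(\tau_wm)(\varphi_0)$. Then (4) gives

$$\tau_{-\zeta\boldsymbol\beta}\nu=\rho(\boldsymbol\alpha\cdot\mathbf v)\,\nu .$$

Substitute this back into (4). Both resulting densities with respect to $\nu$ are continuous, so they agree on its support. Hence $\tau_wm=\rho(w)m'$ for all $w\in\boldsymbol\alpha\cdot\operatorname{supp}\nu$. This set contains 1, so for such $w$ we have $\rho(w)>0$ and $\tau_{w-1}m=(\rho(w)/\rho(1))\,m$.

The numbers $w$ such that $\tau_wm=\chi(w)m$ for some $\chi(w)>0$ form a closed subgroup of $\mathbb R$, on which $\chi$ is continuous and multiplicative. Thus $\chi(w)=e^{\lambda w}$ for some real $\lambda$, and $\tau_{-\zeta\boldsymbol\beta}\nu\propto e^{\lambda\boldsymbol\alpha\cdot\mathbf v}\nu$. Since $\nu$ is a product,

$$\tau_{-\zeta\beta_k}\mu_k\ \propto\ e^{\lambda\alpha_kv}\,\mu_k(dv).\tag{5}$$

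*Step 3: identification of $\mu_k$.* Let $\beta_k\neq0$. No probability law is invariant under a nonzero translation, so (5) with $\zeta\ne0$ gives $\alpha_k\ne0$.

The numbers $w$ such that $\tau_w\mu_k\propto e^{\theta(w)v}\mu_k$ for some $\theta(w)$ form a group. Since $\zeta$ was arbitrary, this group contains a neighborhood of zero, and so equals $\mathbb R$. As $\mu_k$ is not a point mass, $\theta$ is uniquely defined and additive. It is not identically zero, so it is unbounded in both directions. The cumulant generating function $\Lambda$ of $\mu_k$ is therefore finite everywhere. Comparing means gives

$$\Lambda'(\theta(w))=\Lambda'(0)+w.$$

Since $\Lambda'$ is strictly increasing, $\theta$ is increasing, hence linear. Then $\Lambda'$ is affine and $\mu_k$ is Gaussian. □

### 3.4 Proof of Theorem 1

Suppose that row $i$ and column $i$ of $\mathbf E_n$ are both nonzero. Lemma 4 provides a Gaussian source $g\ne i$ with $(\mathbf E_n)_{ig}\ne0$, so column $g$ is nonzero. Since $\mu_g$ is unbounded, row $g$ is nonzero by Lemma 2. Lemma 4, applied at index $g$, now provides a second Gaussian source, which is excluded.

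Consequently, whenever column $i$ is nonzero, row $i$ is zero. Then $y_i=s_i$, and $\mu_i$ is bounded by Lemma 2.

Finally, fix $n$ with $\eta_n>0$ and let row $k$ of $\mathbf E=\mathbf E_n$ be nonzero. We have

$$y_k=s_k+\sum_iE_{ki}s_i,\qquad s_k=y_k-\sum_iE_{ki}y_i,$$

where every $y_i$ in the last sum has law $\mu_i$. Let $Z=\sum_iE_{ki}\tilde s_i$. Applying (1) to $\mathbf y$ and then to $\mathbf s$ gives

$$\mathbb Ee^{ts_k}\ \ge\ \eta_n^2\ \mathbb Ee^{ts_k}\ \mathbb Ee^{tZ}\,\mathbb Ee^{-tZ}.$$

Since $Z$ is non-constant, $\mathbb Ee^{tZ}\,\mathbb Ee^{-tZ}\to\infty$ as $|t|\to\infty$. Hence $\mu_k$ is wide. □

## 4 Critical fraction of particular sources

The constant in Theorem 1 comes from a compactness argument. We now obtain explicit values by passing from the sources to the outputs and back.

### 4.1 A matrix inequality

Put $c_{ijk}=H_{ij}G_{jk}$ and $M_{ik}=\sum_jc_{ijk}^2$.

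**Lemma 5.** *Let $S$ be a nonempty set of indices such that $c_{ijk}=0$ whenever $i\notin S$ and $k\in S$. For all positive numbers $(v_i)_{i\in S}$,*

$$\sum_{i,k\in S}M_{ik}v_k/v_i\ge|S|.$$

*In particular, $\mathbf M_S=(M_{ik})_{i,k\in S}$ has spectral radius at least 1.*

*Proof.* Let $\pi_j=\sum_{i\in S}G_{ji}H_{ij}$. By the Cauchy–Schwarz inequality, the left-hand side is

$$\sum_j\Bigl(\sum_{i\in S}H_{ij}^2/v_i\Bigr)\Bigl(\sum_{k\in S}G_{jk}^2v_k\Bigr)\ge\sum_j\pi_j^2.$$

If $G_{jk}\ne0$ for some $k\in S$, then $H_{ij}=0$ for all $i\notin S$, so $\pi_j=(\mathbf{GH})_{jj}=1$. Otherwise $\pi_j=0$. Hence $\sum_j\pi_j^2=\sum_j\pi_j=\sum_{i\in S}(\mathbf{HG})_{ii}=|S|$.

If the spectral radius were less than 1, the positive vector $\mathbf v=\sum_{n\ge0}\mathbf M_S^n\mathbf 1$ would satisfy $\mathbf M_S\mathbf v=\mathbf v-\mathbf 1$ and violate the inequality. □

By the Perron–Frobenius theorem, this spectral radius is an eigenvalue with nonnegative left and right eigenvectors.

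### 4.2 Light tails

For a non-constant variable $z$, let $L_z(t)=\frac12\log(\mathbb Ee^{tz}\,\mathbb Ee^{-tz})$. This function is even, nonnegative and tends to infinity. With $L_i=L_{s_i}$, define

$$\sigma_i^2=\liminf_{t\to\infty}\frac{2L_i(t)}{t^2},\qquad \gamma_i=\limsup_{t\to\infty}\ e^{\sigma_i^2t^2/2-L_i(t)}.$$

**Theorem 2.** *If every $\sigma_i$ is finite, then $\eta_c\le\max_i\gamma_i$.*

*Proof.* Suppose that $\min\{\eta(\mathbf s),\eta(\mathbf y)\}=e^{-\ell}>\max_i\gamma_i$. Let $p_i$ be the number of nonzero entries in row $i$ of $\mathbf H$. We must show that $S=\{i:p_i\ge2\}$ is empty, so assume the contrary.

All the $L_i$ are finite everywhere. By (1),

$$L_i(t)+\ell\ge\sum_jL_{y_j}(H_{ij}t),\qquad L_{y_j}(t)+\ell\ge\sum_kL_k(G_{jk}t),$$

and therefore

$$L_i(t)+(p_i+1)\ell\ge\sum_{j,k}L_k(c_{ijk}t).\tag{6}$$

*Step 1: for $i\in S$, at least $p_i+2$ of the $c_{ijk}$ are nonzero.* Each of the $p_i$ indices $j$ with $H_{ij}\neq0$ contributes at least one. Moreover $\sum_jc_{iji}=1$. If this sum had a single nonzero term, $L_i(t)$ would cancel in (6), leaving a bounded left side and an unbounded right side. So $c_{iji}\ne0$ for two values of $j$. The corresponding rows of $\mathbf G$ are not supported on $\{i\}$ alone, since that would give $p_i=1$. Each of them contributes at least two nonzero coefficients.

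*Step 2: the quadratic parts cancel.* Let $v_i=\sigma_i^2$. Dividing (6) by $t^2$ and taking lower limits gives $\mathbf{Mv}\le\mathbf v$. The set $\{i:v_i>0\}$, if nonempty, therefore satisfies the hypothesis of Lemma 5, and that lemma forces $\mathbf{Mv}=\mathbf v$.

Put $F_k(t)=L_k(t)-\sigma_k^2t^2/2-\ell$. By (6) and Step 1,

$$F_i(t)\ge\sum_{j,k:\ c_{ijk}\ne0}F_k(|c_{ijk}|t)\qquad(i\in S).\tag{7}$$

By the assumption on $\ell$, there are $\varepsilon,t_0>0$ such that $F_k\ge\varepsilon$ on $[t_0,\infty)$ for all $k$. By the definition of $\sigma_k$, we also have $\liminf F_k(t)/t^2=0$.

*Step 3: iteration.* We iterate (7) along a tree, as is usual for the smoothing transformation [12]. For $i\notin S$, the only nonzero $c_{ijk}$ has $k=i$, so Lemma 5 applies to $S$. Let $\mathbf u$ be a right Perron eigenvector of $\mathbf M_S$, extended by zero outside $S$, with largest entry $u_{i_0}=1$. Choose $t_1\ge t_0$ such that $|c_{ijk}|t_1\ge t_0$ for all nonzero coefficients.

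Start with a list containing the single pair $(i_0,t)$, where $t\ge t_1$. As long as the list contains a pair $(i,t')$ with $i\in S$ and $t'\ge t_1$, replace it by the pairs $(k,|c_{ijk}|t')$, one for each nonzero $c_{ijk}$.

All second coordinates remain at least $t_0$. Each replacement lengthens the list and, by (7), does not increase the sum of $F_k(t')$ over its pairs $(k,t')$. The process therefore stops, with at most $F_{i_0}(t)/\varepsilon$ pairs.

On the other hand, the sum of $u_kt'^2$ never decreases, and each final pair contributes at most $t_1^2$ to it. Hence $t^2\le t_1^2F_{i_0}(t)/\varepsilon$ for all $t\ge t_1$. This contradicts $\liminf F_{i_0}(t)/t^2=0$. □

**Corollary 1.** *Suppose that each $\mu_i$ is the law of $z_i+g_i$, where $z_i$ is non-constant, $\mathbb Ee^{\lambda z_i^2}<\infty$ for all $\lambda$, and $g_i$ is an independent Gaussian variable, possibly zero. Then $\eta_c=0$.*

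*Proof.* The inequality $tz\le\lambda z^2+t^2/(4\lambda)$ gives $L_{z_i}(t)=o(t^2)$. Thus $\sigma_i^2$ is the variance of $g_i$, and $\gamma_i=\lim e^{-L_{z_i}(t)}=0$. □

The corollary covers the densities proportional to $e^{-|x|^q}$ with $q>2$, and the Gaussian mixtures of [3, Equation (15)]. For such sources, any positive fraction of independent instants determines the mixing matrix.

### 4.3 Sub-Gaussian densities

The bound of Theorem 2 is attained for densities which are sub-Gaussian in the sense of Benveniste, Goursat and Ruget [13]. Let $\phi_\sigma$ denote the density of $\mathcal N(0,\sigma^2)$.

**Theorem 3.** *Let all sources have the density $p(x)=e^{-W(x^2)}$, where $W$ is continuous and convex on $[0,\infty)$. Define $\sigma\ge0$ by $1/(2\sigma^2)=\lim_{u\to\infty}W(u)/u$. If $\sigma=0$, then $\eta_c=0$. Otherwise,*

$$\eta_c=\inf_x\frac{\phi_\sigma(x)}{p(x)}.$$

*Remark 3.* This number is the acceptance rate of the accept-reject algorithm which generates one source from the proposal $\mathcal N(0,\sigma^2)$. The fourth row of Table 1 is a particular case.

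*Proof.* The case $\sigma=0$ follows from Corollary 1. Otherwise, scale so that $\sigma=1$, and let $Z\sim\mathcal N(0,1)$ and $w=p/\phi_1$. The convex function $W(u)-u/2$ has limiting slope zero. Hence $w$ is nondecreasing in $|x|$ and $\log w(x)=o(x^2)$. Put $\bar w=\sup w\in[1,\infty]$. We have

$$\mathbb Ee^{ts_i}=e^{t^2/2}\,\mathbb Ew(Z+t),$$

where the last factor is $e^{o(t^2)}$ and tends to $\bar w$. Thus $\sigma_i=1$ and $\gamma_i=1/\bar w$, so $\eta_c\le1/\bar w$.

For the converse, assume $\bar w<\infty$. It suffices to treat two sources, the others being taken independent. Let $\chi$ be continuous and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$. Set

$$\rho_0(x,x')=\bar w+\chi(x)\chi(x')\bigl(w(x)w(x')-\bar w\bigr)\ \ge\ w(x)w(x')/\bar w.$$

The error $e(x)=w(x)-\mathbb E\rho_0(x,Z)$ tends to zero uniformly as $R\to\infty$. Hence

$$\rho(x,x')=\rho_0(x,x')+e(x)+e(x')-\mathbb Ee(Z)$$

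is uniformly close to $\rho_0$. It is positive for large $R$, because $w\ge w(0)>0$. Let $\mathbf s$ have density $\rho$ with respect to the standard Gaussian law on $\mathbb R^2$. Both its marginal densities are exactly $p$.

Let $\mathbf G$ be a rotation. The density of $\mathbf{Gs}$ with respect to the same Gaussian law is $\rho\circ\mathbf G^{-1}$. Since $\rho_0-\bar w$ is continuous with compact support, a nonzero angle can be chosen for each $R$ so that $\|\rho\circ\mathbf G^{-1}-\rho_0\|_\infty\to0$. The marginals of $\mathbf{Gs}$ then have densities $(1+o(1))p$, uniformly. The lower bound on $\rho_0$ shows that $\eta(\mathbf s)$ and $\eta(\mathbf{Gs})$ are both at least $1/\bar w-o(1)$. □

### 4.4 Infinite variance

For very heavy tails, a strict majority of independent instants suffices.

**Theorem 4.**

*(i) If $\mathbb Es_i^2=\infty$ for every $i$, then $\eta_c\le1/2$.*

*(ii) If two sources have the same continuous positive density $p$, with $p(x)\sim C|x|^{-1-q}$ as $|x|\to\infty$ for some $C,q>0$, then $\eta_c\ge1/2$.*

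*Remark 4.* Part (i) builds on the familiar fact that large values of a heavy-tailed mixture lie along the columns of the mixing matrix (see e.g. [14]). No regular variation is assumed here.

*Proof of (i).* Suppose that $\eta(\mathbf s),\eta(\mathbf y)>1/2$ and that $\mathbf G$ is nontrivial. Let $S$ and $J$ index the columns of $\mathbf G$ and of $\mathbf H$, respectively, which have at least two nonzero entries. With $\mathbf e_i$ the canonical basis, $\mathbf{Ge}_i$ is proportional to $\mathbf e_j$ exactly when $\mathbf{He}_j$ is proportional to $\mathbf e_i$. Hence $|S|=|J|>0$, and the submatrices $\mathbf H_{SJ}$ and $\mathbf G_{JS}$ are inverse to each other. In this proof, $c_{ijk}$ and $\mathbf M$ refer to these submatrices.

Let $\Omega_i=\{|s_k|\le R\text{ for all }k\ne i\}$, and define $\Omega_j'$ similarly from $\mathbf y$. By (1), for $R$ large there is $\eta'\in(1/2,1)$ such that, for all $t$,

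$$\mathbb P(|s_i|>t,\ \Omega_i)\ge\eta'\,\mathbb P(|s_i|>t),$$

and likewise for $y_j$ and $\Omega'_j$.

For $i\in S$ and $j\in J$, these events are cylinders around the pairwise distinct lines $\mathbb R\mathbf e_i$ and $\mathbb R\mathbf{He}_j$. They are therefore disjoint outside a bounded set. On $\Omega_j'$ we have $s_i=H_{ij}y_j+O(1)$. Thus, for any $\lambda>1$ and large $t$, the events $\{|H_{ij}y_j|>\lambda t\}\cap\Omega_j'$, $j\in J$, are disjoint subsets of $\{|s_i|>t\}\setminus\Omega_i$. This gives

$$(1-\eta')\,\mathbb P(|s_i|>t)\ge\eta'\sum_{j\in J}\mathbb P(|H_{ij}y_j|>\lambda t).$$

Combine this with the symmetric inequality for the outputs, and let $\kappa=(\eta'/(1-\eta'))^2>1$. For every $\lambda>1$ and all large $t$,

$$\mathbb P(|s_i|>t)\ge\kappa\sum_{j\in J,\,k\in S}\mathbb P(|c_{ijk}s_k|>\lambda t)\qquad(i\in S).\tag{8}$$

Regard each nonzero $|c_{ijk}|$ as the weight of an edge from $i$ to $k$. Suppose that the weights along a cycle of length $n$ through $i$ had a product greater than 1. Iterating (8) with $\lambda$ close to 1 would give $\mathbb P(|s_i|>t)\ge\kappa^n\mathbb P(|s_i|>t)$ for large $t$, which is impossible for an unbounded source.

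Hence the largest product $d_i$ along a path starting at $i$, including the empty path, is finite. It satisfies $d_i\ge|c_{ijk}|d_k$. Replacing each $s_i$ by $s_i/d_i$ replaces $c_{ijk}$ by $c_{ijk}d_k/d_i$, so we may assume that all $|c_{ijk}|\le1$.

Let $I_k(K)=\mathbb E\min(s_k^2,K^2)$. Multiplying (8) by $2t$ and integrating up to $K$ gives, as $K\to\infty$,

$$I_i(K)+O(1)\ge\kappa\sum_{j,k}\mathbb E\min(c_{ijk}^2s_k^2/\lambda^2,K^2)\ge\frac{\kappa}{\lambda^2}\sum_kM_{ik}I_k(K).$$

Take $\lambda^2<\kappa$, and let $\mathbf u$ be a left Perron eigenvector of $\mathbf M$. Its eigenvalue is at least 1 by Lemma 5. Multiplying by $u_i$ and summing shows that $\sum_iu_iI_i(K)$ stays bounded. Some source thus has a finite second moment, a contradiction. □

*Proof of (ii).* Again it suffices to treat two sources. Let $p_a$ be the density of $\tilde s_1+a\tilde s_2$. We first check that $p_a/p\to1$ uniformly as $a\to0$.

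Given $\varepsilon>0$, there is $\delta>0$ such that $|p(x-z)/p(x)-1|\le\varepsilon$ for $|z|\le\delta(1+|x|)$. The variable $a\tilde s_2$ lies in this range with probability tending to 1, uniformly in $x$. The remaining part of the convolution is at most the supremum of the density of $a\tilde s_2$ outside this range, which is $O(|a|^q)\,p(x)$. This proves the claim.

Now give $\mathbf s$ the density

$$\Bigl[\tfrac12p(x+ax')+p(x)-\tfrac12p_{-a}(x)\Bigr]p(x')=\tfrac12\Bigl[p(x+ax')+(1+o(1))p(x)\Bigr]p(x').$$

It is positive for small $a$, both marginals are exactly $p$, and $\eta(\mathbf s)\ge1/2-o(1)$. The vector $\mathbf y=(s_1+as_2,s_2)$ has density

$$\tfrac12\Bigl[p(u)+(1+o(1))p(u-ax')\Bigr]p(x').$$

Its marginals are $(1+o(1))p$ and $p$, so $\eta(\mathbf y)\ge1/2-o(1)$ as well. □

## 5 Separation method

The contrast $\eta(\mathbf{Bx})$ can be maximized from data without estimating the latent process. For $\eta\in[0,1]$, a matrix $\mathbf B$ with unit rows, and $\mathbf y=\mathbf{Bx}$, define

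$$\Delta(\eta,\mathbf B)=\sup_{I_1,\dots,I_N}\Bigl[\eta\prod_j\mathbb P(y_j\in I_j)-\mathbb P(\mathbf y\in I_1\times\dots\times I_N)\Bigr],$$

where the $I_j$ are intervals, possibly empty. Then $\Delta\ge0$. Since boxes form a semiring generating the Borel sets, $\Delta(\eta,\mathbf B)=0$ if and only if $\eta(\mathbf{Bx})\ge\eta$.

Let $\hat\Delta_T$ be the same quantity for the empirical law of i.i.d. observations $\mathbf x(1),\dots,\mathbf x(T)$. Let $(\hat\eta_T,\hat{\mathbf B}_T)$ maximize $\eta$ subject to $\hat\Delta_T(\eta,\mathbf B)\le T^{-1/4}$. A maximizer exists, because $\eta=0$ is feasible and only finitely many continuous functions $\hat\Delta_T(\cdot,\mathbf B)$ occur.

**Proposition 2.** *If $\eta(\mathbf s)>\eta_c$, then almost surely $\hat\eta_T\to\eta(\mathbf s)$ and every limit point of $\hat{\mathbf B}_T\mathbf A$ is trivial.*

*Proof.* The events involved are intersections of at most $2N$ half-spaces, which form a class of finite Vapnik–Chervonenkis dimension. Empirical frequencies over such a class converge uniformly at rate $O(\sqrt{\log T/T})$, almost surely [15]. Hence $\sup|\hat\Delta_T-\Delta|=o(T^{-1/4})$. The pair formed by $\eta(\mathbf s)$ and the row-normalized $\mathbf A^{-1}$ is then eventually feasible, so $\hat\eta_T\ge\eta(\mathbf s)$ for large $T$. Moreover $\Delta(\hat\eta_T,\hat{\mathbf B}_T)\to0$.

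At any given $(\eta,\mathbf B)$, the supremum defining $\Delta$ may be restricted to intervals whose endpoints are not atoms of the $y_j$. For those intervals the bracket is continuous at that point, so $\Delta$ is lower semicontinuous. Every limit point $(\eta,\mathbf B)$ of the estimates therefore satisfies

$$\eta(\mathbf{Bx})\ge\eta\ge\eta(\mathbf s)>\eta_c .$$

By (1) applied to $\mathbf s$, the components of $\mathbf{Bx}$ are non-constant. By (1) applied to $\mathbf{Bx}$, this vector is not concentrated on a hyperplane, so $\mathbf B$ is invertible. By the definition of $\eta_c$, the matrix $\mathbf{BA}$ is trivial, and then $\eta=\eta(\mathbf s)$. □

## 6 Conclusion

When the hidden process of [3] switches only the coupling of the sources, exact separation does not require a model of the dependent regime. Unless two sources are Gaussian, or a bounded source is mixed with a wide one, a positive fraction of arbitrary dependence can be tolerated. Any positive fraction of independent instants suffices for light tails, and a strict majority suffices for infinite variance.

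Three points remain open. We have not computed $\eta_c$ for sources such as Laplace ones, for which we only show $\eta_c<1$. When a bounded source is mixed with a wide source not covered by Proposition 1, Theorem 1 describes the only possible ambiguity but does not decide whether it occurs. Finally, Proposition 2 establishes consistency only. The proofs draw their information from the tails, so convergence may be slow, and we give neither a rate nor an efficient algorithm.
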